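# The Exact Price of Volatility in a Re-Optimized Marketplace

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform with volatile supply can allocate its goods by re-solving a linear Fisher market at every instant, using only the current arrival rates. We determine how much proportional fairness this loses. For every supply path, the worst-case fairness factor over all budgets and utilities is exactly $\Gamma=e^{R_0}$, where $R_0$ is the cutoff rate of the channel that maps a good to its arrival time. No online policy has a better guarantee as a function of $\Gamma$. In particular, if all rates are constant for the first $1/\kappa$ of the horizon and non-increasing afterwards, the optimal online factor is exactly $1+\frac14\ln\kappa$, and re-optimization attains it. For the $k$-th order reflected Gaussian processes of Bateni, Chen, Ciocan and Mirrokni, we show that the policy's worst-case expected Nash welfare ratio is $\Theta(1/\log k)$. Their guarantee was of order $(\log k)/k$.

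## 1 Introduction

Consider an advertising platform that divides perishable impressions of several types among budgeted customers. If total supply were known, a single Fisher equilibrium would give a proportionally fair allocation. For unknown supply, Bateni et al. [2018, 2022] proposed *re-optimization*: at each instant, compute the equilibrium as though the current arrival rates would persist. They proved that this policy obtains a 0.64 fraction of the optimal expected Nash welfare when supply is a reflected Gaussian process with concave variance.

Under this policy all budgets fall at the same relative rate. The allocation therefore depends only on the current rates, and a customer who was served badly in the morning gets no compensation in the afternoon. We ask two questions. Which feature of a supply path determines the resulting loss? And can a policy with memory guarantee a smaller loss?

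**Fairness.** Let $w_j$ be customer $j$'s share of the total budget. Utilities $\mathbf U$ are proportionally fair if $\sum_jw_jV_j/U_j\le1$ for every feasible $\mathbf V$. We measure an allocation by the largest value of this sum, following Azar et al. [2010]. A bound on this *fairness factor* implies the same bound on the loss of Nash welfare.

**Online allocation.** With unrestricted arrivals, the Nash welfare loss of every online policy can be linear in the number of customers [Banerjee et al., 2022]. Logarithmic or polylogarithmic guarantees are known given predictions of total values [Banerjee et al., 2022], a bounded spread of values [Azar et al., 2010, Yang et al., 2024], or balance among customers [Huang et al., 2023]. Yang et al. also obtain vanishing errors for stochastic inputs that are close to stationary. Approximate online equilibria were studied by Angelopoulos et al. [2005]. Our guarantees allow arbitrary linear utilities and depend only on the supply.

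The closest exact optimality result we know is that of Banerjee et al. [2026]. They show that water-filling is minimax optimal for symmetric concave objectives when all eligible customers value a good equally. Water-filling relies on the accumulated allocation, which re-optimization ignores.

**Borrowed ideas.** The quantity $\ln\Gamma$ is the cutoff rate from coding theory [Gallager, 1968]. Equivalently, $\Gamma$ is a maximum diversity in the sense of Leinster and Meckes [2016]. Our extremal markets use the fact that linear customers with extreme-value tastes aggregate to CES demand [Anderson et al., 1987, Eaton and Kortum, 2002]. They also use the standard monotonicity of prices under gross substitutes. Our Gaussian analysis compares against the mean supply, in the spirit of Ciocan and Farias [2012].

### 1.1 Main Contributions

1. **An exact formula on every path.** The worst-case fairness factor of re-optimization on a path $\mathbf\Lambda$ equals $\Gamma(\mathbf\Lambda)$, the reciprocal of the value of a convex quadratic program (Theorem 7). For example, if each rate varies by at most a factor $\kappa$, the worst case is $\cosh^2(\frac14\ln\kappa)$.

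2. **Exact optimality among online policies.** For every $\gamma\ge1$, no policy guarantees a fairness factor below $\gamma$ on all paths with $\Gamma\le\gamma$. This holds for randomized policies that know the distribution of the supply. For Nash welfare, no policy improves the guarantee by more than a factor $e$ (Theorem 9).

3. **The true rate for Gaussian supply.** For $k$-th order reflected Gaussian processes, the worst-case expected Nash welfare ratio of re-optimization is $\Theta(1/\log k)$ as $k\to\infty$ (Theorem 10). Bateni et al. [2018, Theorem 5] proved the lower bound $\frac{1.3}{k}\ln(1+\frac k2)$.

## 2 Model

There are $I$ goods and a horizon $[0,T]$. A *market* consists of finitely many customers $j=1,\dots,J$, with budget shares $w_j>0$ summing to one and utilities $u_{ij}\ge0$.

**Resource dynamics.** A *path* $\mathbf\Lambda$ gives each good an integrable arrival rate $\Lambda_{i,t}\ge0$. Write
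$$S_i=\int\Lambda_{i,t}\,dt,\qquad X_i(t)=\Lambda_{i,t}/S_i .$$
Integrals are over $[0,T]$ unless stated otherwise. Goods with $S_i=0$ are ignored, and every customer values some good with $S_i>0$.

**Definition 1.** Let $\kappa\ge1$. A path is in $\mathrm{Swing}(\kappa)$ if $\sup_t\Lambda_{i,t}\le\kappa\inf_t\Lambda_{i,t}$ for all $i$. It is in $\mathrm{Decay}(\kappa)$ if every rate is positive, continuous, non-increasing, and constant on $[0,T/\kappa]$.

**Definition 2** (Bateni et al., 2018). For $k>0$, a random path is in $\mathrm{GP}(k)$ if $\Lambda_{i,t}=|\bar\Lambda_{i,t}|$, where each $\bar\Lambda_i$ is a continuous Gaussian process with constant mean $\lambda_i>0$ and variance satisfying
$$\sigma^2_{i,t'}\le\sigma^2_{i,t}\le(t/t')^k\sigma^2_{i,t'}\qquad\text{for }0<t'\le t .$$
The dependence between goods is unrestricted.

**Allocation and pricing policies.** An *online policy* chooses fractions $x_{ij,t}\ge0$ with $\sum_jx_{ij,t}\le1$. It may use the market, the horizon, the path up to time $t$, and a random seed. Customer $j$ obtains
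$$U_j=\int\sum_iu_{ij}\Lambda_{i,t}x_{ij,t}\,dt .$$

The *re-optimization policy* $\pi^{re}$ implements, at each $t$, the Fisher equilibrium with budgets $\mathbf w$ and supplies $\mathbf\Lambda_t$. Call a good *available* if it has positive rate and some customer values it. Available goods have prices $p_{i,t}>0$ and sell out. Each customer spends $w_j$ on goods that maximize $u_{ij}/p_{i,t}$, or sits out if she values no available good. Thus
$$\sum_ip_{i,t}\Lambda_{i,t}\le1,\qquad U_j=w_j\int\max_i\frac{u_{ij}}{p_{i,t}}\,dt,\tag{1}$$
where the sum and the maximum run over available goods.

For positive rates this is the policy of Bateni et al. [2018], up to the unit of money, because their Theorem 4 shows that remaining budgets stay proportional to $\mathbf w$. Equilibrium prices and utilities exist and are unique [Eisenberg and Gale, 1959]. The utilities maximize $\sum_jw_j\ln U_j$, so they are homogeneous of degree one in the supply, and continuous on positive supply vectors.

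### 2.1 Fair Allocations

Let $\mathcal U(\mathbf S)$ be the set of utility vectors attainable offline from supplies $\mathbf S$. Write $F(\mathbf U)=\prod_jU_j^{w_j}$ for the Nash welfare, and put $G(\mathbf S)=\max_{\mathbf V\in\mathcal U(\mathbf S)}F(\mathbf V)$. The function $G$ is non-decreasing, concave, and homogeneous of degree one.

**Definition 3.** The *fairness factor* and the *Nash loss* of $\mathbf U$ are
$$\alpha=\max_{\mathbf V\in\mathcal U(\mathbf S)}\sum_jw_j\frac{V_j}{U_j}=\sum_iS_i\max_j\frac{w_ju_{ij}}{U_j},\qquad\qquad\nu=\frac{G(\mathbf S)}{F(\mathbf U)} .$$
Both are infinite if some $U_j=0$.

By the AM–GM inequality, $1\le\nu\le\alpha$. For random supply, let $\mathrm{FAIR}^\pi=\mathsf E[F(\mathbf U^\pi)]$. Let $\mathrm{FAIR}^*$ be its supremum over online policies that know the distribution. Then $\mathrm{FAIR}^*\le\mathsf E[G(\mathbf S)]$.

## 3 Benchmark: The Cutoff Rate of a Supply Path

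Each $X_i$ is a probability density, namely that of the arrival time of a random unit of good $i$.

**Definition 4.** The *volatility index* $\Gamma(\mathbf\Lambda)$ is given by
$$\frac1{\Gamma(\mathbf\Lambda)}=\min_{\mathbf q\ge0,\ \sum_iq_i=1}\ \int\Big(\sum_iq_i\sqrt{X_i(t)}\Big)^2dt.\tag{2}$$

Thus $\ln\Gamma$ is the cutoff rate of the channel with input $i$ and output density $X_i$. We have $1\le\Gamma\le I$. The index equals 1 when all rates are proportional, and equals $I$ when they have disjoint supports. It is unchanged by reversing time.

**Lemma 5.** *For every non-zero $r\ge0$ in $L^2[0,T]$,*
$$\Gamma\le\frac{\int r^2}{\min_i\big(\int r\sqrt{X_i}\big)^2}.$$
*Equality holds for $r^*=\sum_iq_i^*\sqrt{X_i}$, where $\mathbf q^*$ solves (2). Moreover, $\int r^*\sqrt{X_i}=1/\Gamma$ whenever $q_i^*>0$.*

*Proof.* By Cauchy–Schwarz, $\min_i\int r\sqrt{X_i}\le\int rr^*\le(\int r^2)^{1/2}\,\Gamma^{-1/2}$. The optimality conditions of (2) state that $\int r^*\sqrt{X_i}\ge\int(r^*)^2=1/\Gamma$, with equality on the support of $\mathbf q^*$. ∎

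**Lemma 6.** *Let $0<a\le T$. Suppose each rate $f=\Lambda_i$ is positive on $[0,a]$ and varies there by at most a factor $\kappa$. Suppose also that $f(t)\le\frac1t\int_0^tf$ for $t>a$. Then*
$$\Gamma\le\cosh^2\big(\tfrac14\ln\kappa\big)+\tfrac14\ln(T/a).$$

*Proof.* Put $c=\cosh(\frac14\ln\kappa)=(1+\sqrt\kappa)/(2\kappa^{1/4})$. Take $r=c/\sqrt a$ on $[0,a]$ and $r(t)=1/(2\sqrt t)$ afterwards. Then $\int r^2$ is the claimed bound. Write $A(t)=\int_0^tf$. By Lemma 5, it suffices to show $\int r\sqrt f\ge\sqrt{A(T)}$.

Scale $f$ so that $1\le f\le\kappa$ on $[0,a]$, and let $\langle\cdot\rangle$ denote the average over that interval. Averaging $(\sqrt f-1)(\sqrt\kappa-\sqrt f)\ge0$ gives
$$(1+\sqrt\kappa)\langle\sqrt f\rangle\ge\langle f\rangle+\sqrt\kappa\ge2\kappa^{1/4}\sqrt{\langle f\rangle}.$$
Hence $\int_0^ar\sqrt f\ge\sqrt{A(a)}$. For almost every $t>a$, the bound $A\ge tf$ gives $(\sqrt A)'=f/(2\sqrt A)\le r\sqrt f$. Integrating completes the proof. ∎

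## 4 Re-Optimization Policy for the Online Problem

This section states the results. Their proofs are in Section 5.

### 4.1 Performance on a Given Path

**Theorem 7.** *Under $\pi^{re}$:*

1. *For every path $\mathbf\Lambda$, the supremum of $\alpha$ over all markets equals $\Gamma(\mathbf\Lambda)$.*
2. *For every path with $\Gamma>e$, the supremum of $\nu$ over all markets lies between $\Gamma/(e\ln\Gamma)$ and $\Gamma$.*
3. *For every $\gamma\ge1$, there are a path and a market with $\nu=\alpha=\Gamma=\gamma$.*

**Corollary 8.** *Over all markets and all paths in $\mathrm{Swing}(\kappa)$, the supremum of $\alpha$ under $\pi^{re}$ is*
$$\cosh^2\big(\tfrac14\ln\kappa\big)=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}.$$

Three features of these results deserve comment.

1. *Auditing from traffic alone.* The platform can compute $\Gamma$ from its arrival logs. It obtains the best possible fairness certificate for $\pi^{re}$ that uses no information about customers.
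2. *Small swings have a second-order cost.* If each rate can double during the horizon, then $\alpha<1.031$. If each can quadruple, then $\alpha\le9/8$. Both bounds hold for any number of goods and customers.
3. *Coalitions.* No coalition can take its budget share of the supply and improve all its members by a factor exceeding $\Gamma$. Otherwise, scaling its allocation up to the full supply would contradict $\alpha\le\Gamma$.

### 4.2 Optimality among Online Policies

**Theorem 9.**

1. *Let $\kappa\ge1$. On every path in $\mathrm{Decay}(\kappa)$ and in every market, $\pi^{re}$ achieves*
$$\alpha\le\Gamma\le1+\tfrac14\ln\kappa .$$
*Conversely, for every $\eta>0$ there are a market and a distribution on $\mathrm{Decay}(\kappa)$ such that every online policy has*
$$\mathsf E[\alpha]\ge1+\tfrac14\ln\kappa-\eta .$$
*The market has equal budgets and $0/1$ utilities, and the policy may know the distribution.*

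2. *For every $\gamma\ge1$ there is a market in which every online policy has $G(\mathbf S)\ge(\gamma/e)\,\mathsf E[F(\mathbf U)]$ on some path with $\Gamma\le\gamma$.*

Taking $\kappa=e^{4(\gamma-1)}$ in Part 1 shows that the optimal online fairness factor on paths with $\Gamma\le\gamma$ is exactly $\gamma$. One policy attains this value for all $\gamma$, without being told $\gamma$. The lower bound places no budget constraints on the competing policy.

This is minimax optimality over the stated classes, with the number of goods and customers unrestricted. We do not claim that $\pi^{re}$ is optimal on each individual path, or on $\mathrm{Swing}(\kappa)$.

### 4.3 Reflected Gaussian Supply

Let $R(k)$ be the infimum of $\mathrm{FAIR}^{\pi^{re}}/\mathrm{FAIR}^*$ over all markets and all processes in $\mathrm{GP}(k)$.

**Theorem 10.** *For all $k>0$,*
$$R(k)\ge\frac{2.65}{4.26+\ln(1+k/2)},$$
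*and this remains true with $\mathsf E[G(\mathbf S)]$ in place of $\mathrm{FAIR}^*$. Conversely, $R(k)=O(1/\ln k)$ as $k\to\infty$.*

| $k$ | 1 | 10 | 100 |
|---|---|---|---|
| Bateni et al. [2018] | 0.527 | 0.232 | 0.051 |
| Theorem 10 | 0.568 | 0.437 | 0.323 |

The theorem concerns the dependence on $k$. It does not improve the constant 0.64 for the smaller class of processes with concave variance.

## 5 Proofs

### 5.1 Three Lemmas on Equilibrium Prices

**Lemma 11.** *Let $r\ge0$ be a non-zero function in $L^2[0,T]$, and put $\tilde S_i=(\int r\sqrt{\Lambda_i})^2/\int r^2$. Under $\pi^{re}$,*
$$\sum_i\tilde S_i\max_j\frac{w_ju_{ij}}{U_j}\le1 .$$
*Consequently $F(\mathbf U)\ge G(\tilde{\mathbf S})$.*

*Proof.* Consider only goods that someone values. Let $D_i=\int_{\{\Lambda_i>0\}}dt/p_{i,t}$. By (1), $U_j\ge w_ju_{ij}D_i$, so the maximum in the $i$-th term is at most $1/D_i$. By Cauchy–Schwarz,
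$$\Big(\int r\sqrt{\Lambda_i}\Big)^2\le D_i\int r^2\,p_{i,t}\Lambda_{i,t}\,dt .$$
Divide by $D_i\int r^2$, sum over $i$, and use $\sum_ip_{i,t}\Lambda_{i,t}\le1$. This proves the first claim.

It follows that $\sum_jw_jV_j/U_j\le1$ for all $\mathbf V\in\mathcal U(\tilde{\mathbf S})$. AM–GM gives the second claim. ∎

**Lemma 12.** *Consider a static market with available goods $L$, supplies $s_i>0$ and equilibrium prices $\mathbf p$. Let $\hat{\mathbf p}>0$ be other prices on $L$. Suppose some of the customers can be assigned to goods, each to a good that she values and that maximizes $u_{ij}/\hat p_i$, so that the total budget assigned to each $i\in L$ is at least $\hat p_is_i$. Then $\mathbf p\ge\hat{\mathbf p}$.*

*Proof.* Let $\theta=\min_ip_i/\hat p_i$, and let $K$ be the set of goods attaining the minimum. At prices $\mathbf p$, a customer assigned to a good in $K$ strictly prefers it to every good outside $K$. She therefore spends her whole budget in $K$. Hence
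$$\theta\sum_{i\in K}\hat p_is_i=\sum_{i\in K}p_is_i\ge\sum_{i\in K}\hat p_is_i,$$
so $\theta\ge1$. ∎

**Lemma 13.** *Draw $N$ independent copies of a random vector $\mathbf u$ of positive utilities. Almost surely, as $N\to\infty$, the fraction of copies for which $i$ uniquely maximizes $u_l/\hat p_l$ over $l\in L$ converges to the probability of that event. The convergence is uniform over $L$, $i\in L$ and $\hat{\mathbf p}>0$.*

*Proof.* The event says that $(u_l/u_i)_{l\in L\setminus\{i\}}$ lies in an open lower orthant. Apply the multivariate Glivenko–Cantelli theorem to each of the finitely many pairs $(i,L)$. ∎

### 5.2 Proof of Theorem 7 and Corollary 8

**Upper bound.** With $r=r^*$, Lemma 5 gives $\tilde S_i\ge S_i/\Gamma$ for all $i$. Lemma 11 then gives $\nu\le\alpha\le\Gamma$.

**A matching market for any path.** We choose customers whose aggregate demand makes the Cauchy–Schwarz step in Lemma 11 nearly tight.

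Choose units so that $S_i=1$, and write $\mathbf q=\mathbf q^*$ and $r=r^*$. Nobody will value the goods with $q_i=0$, so discard them. Fix $\delta\in(0,1)$ and create two groups.

- For each $i$, one *loyal* customer has budget $(1-\delta)q_i$. She values good $i$ at 1 and all other goods at 0.
- There are $N$ *flexible* customers, each with budget $\delta/N$. Their utilities are independent copies of $u_i=q_i^2/\xi_i$, where the $\xi_i$ are independent unit exponentials.

At time $t$, define reference prices on the available goods by
$$\hat p_{i,t}=\frac{\delta q_i}{r(t)\sqrt{X_i(t)}} .$$
The variables $\hat p_{i,t}/u_i$ are independent exponentials with rates $q_i^2/\hat p_{i,t}$. A flexible customer therefore prefers good $i$ with probability
$$\frac{q_i^2/\hat p_{i,t}}{\sum_lq_l^2/\hat p_{l,t}}=\frac{q_i\sqrt{X_i(t)}}{r(t)}=\frac{\hat p_{i,t}X_i(t)}{\delta}.$$

By Lemma 13, we can fix a sample whose empirical fractions are within $(1-\delta)\min_lq_l$ of these probabilities at all times. The loyal customer's budget covers any shortfall, so the budget assigned to good $i$ is at least $\hat p_{i,t}X_i(t)$. Lemma 12 gives $p_{i,t}\ge\hat p_{i,t}$.

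By (1) and Lemma 5, the loyal customer of good $i$ obtains at most
$$(1-\delta)q_i\int\frac{r\sqrt{X_i}}{\delta q_i}=\frac{1-\delta}{\delta\,\Gamma}.$$
Giving each good entirely to its loyal customer would give her utility 1. Hence
$$\alpha\ge\sum_i(1-\delta)q_i\cdot\frac{\delta\Gamma}{1-\delta}=\delta\Gamma .$$
Letting $\delta\to1$ proves Part 1.

For Part 2, use a $\delta$ fraction of the supply to reproduce the allocation of $\pi^{re}$, and give the rest to the loyal customers. Each flexible customer keeps a $\delta$ fraction of her utility. Each loyal customer gains a factor of at least $\delta\Gamma$. Thus
$$\nu\ge\delta^\delta(\delta\Gamma)^{1-\delta}=\delta\,\Gamma^{1-\delta},$$
and we take $\delta=1/\ln\Gamma$.

**Cyclic paths.** Take $n$ goods and $n$ unit periods. Give good $i$ rate $\kappa$ in the $h$ cyclically consecutive periods starting at $i$, and rate 1 otherwise. For uniform $\mathbf q$, the function $r=\sum_iq_i\sqrt{X_i}$ is constant, and $\int r\sqrt{X_i}$ does not depend on $i$. The bounds on $\Gamma$ from (2) and Lemma 5 then coincide. With $\phi=h/n$, they give
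$$\Gamma=\frac{\phi\kappa+1-\phi}{(\phi\sqrt\kappa+1-\phi)^2}.$$
As $\phi\to1/(1+\sqrt\kappa)$, this tends to $(1+\sqrt\kappa)^2/(4\sqrt\kappa)$. Together with Part 1 and Lemma 6 for $a=T$, this proves Corollary 8.

For Part 3, take $h=1$ and put $H=\sqrt\kappa+n-1$. Then $\Gamma=n(\kappa+n-1)/H^2$, which takes every value in $[1,n)$ as $\kappa$ varies. Take $n$ customers with equal budgets. Customer $j$ values good $j$ at 1 and every other good at $1/\sqrt\kappa$.

In period $i$, the equilibrium price is $1/(\sqrt\kappa H)$ for good $i$ and $1/H$ for the others. Indeed, each customer $j\ne i$ is then indifferent between goods $j$ and $i$, and prefers no other good. She buys all of good $j$ for $1/H\le1/n$ and spends the remainder on good $i$. Customer $i$ buys only good $i$. The money spent on good $i$ is $1-(n-1)/H=\sqrt\kappa/H$, which clears it.

Every customer thus obtains $(\sqrt\kappa H+(n-1)H)/n=H^2/n$. Offline, each could receive all of her own good and obtain $\kappa+n-1$. Hence $\nu\ge\Gamma$, and so $\nu=\alpha=\Gamma$. ∎

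### 5.3 Proof of Theorem 9

The upper bound in Part 1 follows from Theorem 7 and Lemma 6, applied with $a=T/\kappa$ and variation factor 1. For the lower bound we may assume $\kappa>1$.

Goods will expire at independent random times. We show that for most goods, some customer who wants the good has received little more than the average when her last desired good expires.

**The lifetimes.** Fix $n\ge2$. Let $t_0=0$, and let $T/\kappa=t_1<\dots<t_n=T$ be a geometric progression. Define a random lifetime $\tau\in\{t_1,\dots,t_n\}$ by
$$\mathsf P(\tau\ge t_s)=C_s:=\frac{\sqrt{t_1}}{\sqrt{t_s}+\sqrt{t_{s-1}}},\qquad C_{n+1}:=0 .$$
We have $C_1=1$, and the $C_s$ strictly decrease. Put $\theta_s=(C_s-C_{s+1})/C_s>0$ and
$$W_s=\mathsf E[\min(\tau,t_s)]=\sum_{l\le s}(t_l-t_{l-1})C_l=\sqrt{t_1t_s}.$$
Summation by parts gives
$$\sum_{s=1}^n\frac{\theta_sC_st_s}{W_s}=\sum_{s=1}^n\frac{\sqrt{t_s}-\sqrt{t_{s-1}}}{\sqrt{t_s}+\sqrt{t_{s-1}}}=1+(n-1)\tanh\frac{\ln\kappa}{4(n-1)}.\tag{3}$$
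This tends to $1+\frac14\ln\kappa$ as $n\to\infty$.

**The market.** Fix $\varepsilon\in(0,1)$ and an integer $d\ge2$ with $(1-\varepsilon)^d\le\varepsilon/4$. The customers are the $J=I^d$ tuples $j\in\{1,\dots,I\}^d$, with equal budgets. Let $u_{ij}=1$ if $i$ occurs in $j$, and $u_{ij}=0$ otherwise.

Draw independent copies $\tau_i$ of $\tau$, and set
$$\Lambda_{i,t}=\frac1I\,e^{-(t-\tau_i)^+/\zeta},\qquad\zeta=\frac{\varepsilon t_1}{J}.$$
Every realization lies in $\mathrm{Decay}(\kappa)$. Summed over all goods, the supply arriving after expiry is at most $\zeta$.

**Most goods are wanted by many poor customers.** Fix a policy and an index $s$. Let $\mathcal H_s$ be generated by the policy's seed and the variables $\min(\tau_i,t_s)$. It determines the utilities $U_j(t_s)$ accumulated by time $t_s$. It also determines
$$L_s=\{i:\tau_i\ge t_s\},\qquad\hat W_s=\frac1I\sum_i\min(\tau_i,t_s)\ \ge t_1 .$$

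Call $j$ *poor* if $JU_j(t_s)\le(1+\varepsilon)(\hat W_s+\zeta)$. Since $\sum_jU_j(t_s)\le\hat W_s+\zeta$, Markov's inequality shows that at least $\varepsilon J/2$ customers are poor.

Call a good *covered* if it occurs in at least $(\varepsilon/4)I^{d-1}$ poor tuples. We claim that at most $\varepsilon I$ goods are uncovered. Fewer than $\varepsilon J/4$ poor tuples contain an uncovered good. If the claim failed, at most $(1-\varepsilon)^dJ\le\varepsilon J/4$ tuples would contain none. There would then be fewer than $\varepsilon J/2$ poor customers, a contradiction.

**One of these customers runs out of goods.** Let $i\in L_s$ be covered. Greedily choose poor tuples that contain $i$ and pairwise share no other good. Two distinct goods occur together in at most $d(d-1)I^{d-2}$ tuples, so each choice excludes at most $d^3I^{d-2}$ candidates. We therefore obtain at least $N=\varepsilon I/(4d^3)$ tuples, in an $\mathcal H_s$-measurable way.

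Given $\mathcal H_s$, the goods in $L_s$ expire at $t_s$ independently, each with probability $\theta_s$. So with conditional probability at least
$$\theta_s\big(1-(1-\theta_s^d)^N\big),$$
we have $\tau_i=t_s$, and all goods in some chosen tuple $j$ have lifetimes at most $t_s$.

On this event $j$ gains at most $\zeta$ after time $t_s$. Since $J\zeta\le\varepsilon\hat W_s$,
$$JU_j\le(1+\varepsilon)(\hat W_s+\zeta)+J\zeta\le(1+\varepsilon)^3\hat W_s .$$
Also $S_i\ge t_s/I$. The term of good $i$ in the formula for $\alpha$ in Definition 3 is therefore at least $t_s/\big(I(1+\varepsilon)^3\hat W_s\big)$.

**Summing.** For a fixed good, these events are disjoint for different $s$. Hence
$$\mathsf E[\alpha]\ge\sum_{s=1}^n\frac{\theta_s\big(1-(1-\theta_s^d)^N\big)\,t_s}{(1+\varepsilon)^3}\ \mathsf E\left[\frac{|L_s|/I-\varepsilon}{\hat W_s}\right].$$
The right side does not depend on the policy. As $I\to\infty$, the law of large numbers and bounded convergence show that it tends to
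$$(1+\varepsilon)^{-3}\sum_s\frac{\theta_s(C_s-\varepsilon)t_s}{W_s}.$$
As $\varepsilon\to0$, this tends to (3). Choosing $n$, then $\varepsilon$, then $I$ proves Part 1.

**Part 2.** We adapt the exponential-growth construction of Banerjee et al. [2022]. Take $n=\lfloor\gamma\rfloor$ customers with equal budgets. For each non-empty set $A$ of customers, there is a good valued at 1 by the members of $A$ and at 0 by the others.

Divide the horizon into $n$ periods. In period $s$, only good $A_s$ arrives, in total amount $K^s$. The set $A_1$ contains everyone. To obtain $A_{s+1}$, remove from $A_s$ a customer with the smallest expected share in period $s$. The supports are disjoint, so $\Gamma=n\le\gamma$.

The customer removed after period $s$ has expected utility at most $K^s\big(\frac1{n-s+1}+\frac1{K-1}\big)$. Offline, she could receive $K^s$. Since $F$ is concave,
$$\frac{G(\mathbf S)}{\mathsf E[F(\mathbf U)]}\ge(1-o(1))\,(n!)^{1/n}\qquad\text{as }K\to\infty .$$
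Finally, $(n!)^{1/n}\ge(n+1)/e>\gamma/e$. ∎

### 5.4 Proof of Theorem 10

Let $Z$ be standard normal and let $\gamma_E$ be Euler's constant. Put
$$g=\frac{e^{\mathsf E\ln|Z|}}{\mathsf E|Z|}=\frac{\sqrt\pi}{2}e^{-\gamma_E/2}>0.664 .$$

**Lemma 14.** *For $\lambda>0$ and $\sigma\ge0$, we have $\mathsf E\ln|\lambda+\sigma Z|\ge\ln\big(g\,\mathsf E|\lambda+\sigma Z|\big)$.*

*Proof.* The case $\sigma=0$ is immediate. Otherwise, rescale $|\lambda+\sigma Z|$ and $|Z|$ to have mean one, and let $f_1$ and $f_0$ be their densities.

As a function of $y=x^2$, the logarithm of $f_1(x)/f_0(x)$ is an affine function plus $\ln\cosh(b\sqrt y)$, for some $b>0$. This is strictly concave, so $\{f_1>f_0\}$ is an interval $(x_1,x_2)$.

The densities have equal mass, so $f_1-f_0$ changes sign. A single sign change at $x_0$ would give $\int(x-x_0)(f_1-f_0)\,dx\ne0$, contradicting equality of the means. Thus $0<x_1<x_2<\infty$.

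Let $\ell$ be the affine function that agrees with $\ln$ at $x_1$ and $x_2$. Then $(\ln-\ell)(f_1-f_0)\ge0$. Integrating gives $\int f_1\ln x\,dx\ge\int f_0\ln x\,dx=\ln g$. ∎

**Lower bound.** Let $\mu_i(t)=\mathsf E\Lambda_{i,t}$. The function $\mathsf E|\lambda+\sigma Z|$ is homogeneous of degree one and non-decreasing in each of $\lambda,\sigma\ge0$. Hence $\mu_i$ is non-decreasing, and $\mu_i(t)\le(t/t')^{k/2}\mu_i(t')$ for $t\ge t'>0$.

After reversing time, $\mu_i$ is non-increasing. It varies by at most a factor $e$ on the initial interval of length $a=T(1-e^{-2/k})$. Since $T/a\le1+k/2$, Lemma 6 gives
$$\Gamma(\boldsymbol\mu)\le\cosh^2\tfrac14+\tfrac14\ln(1+k/2).\tag{4}$$

Apply Lemma 11 to each realization of $\mathbf\Lambda$, using the function $r^*$ of the deterministic path $\boldsymbol\mu$. Let $\omega_i$ be the probability density proportional to $r^*\sqrt{\mu_i}$. By Jensen's inequality and Lemma 5,
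$$\ln\tilde S_i\ge\ln\frac{\int\mu_i}{\Gamma(\boldsymbol\mu)}+\int\omega_i(t)\ln\frac{\Lambda_{i,t}}{\mu_i(t)}\,dt .$$
Lemma 14 then gives $\exp(\mathsf E\ln\tilde S_i)\ge g\,\mathsf E[S_i]/\Gamma(\boldsymbol\mu)$.

The map $\mathbf y\mapsto G(e^{\mathbf y})$ is convex, because it is the maximum over allocations $x$ of the convex functions
$$\exp\Big(\sum_jw_j\ln\sum_iu_{ij}x_{ij}e^{y_i}\Big).$$
Using this convexity, and then the concavity of $G$,
$$\mathsf E[F(\mathbf U)]\ge\mathsf E[G(\tilde{\mathbf S})]\ge G\big(e^{\mathsf E\ln\tilde{\mathbf S}}\big)\ge\frac{g}{\Gamma(\boldsymbol\mu)}\,G(\mathsf E\mathbf S)\ge\frac{g}{\Gamma(\boldsymbol\mu)}\,\mathsf E[G(\mathbf S)].$$
The bound follows from (4), since $4g>2.65$ and $4\cosh^2\frac14<4.26$.

**Upper bound: the path.** Let $T=1$ and $n=\lfloor\log_2k\rfloor-1$. We first construct a deterministic instance with $\nu=\Omega(n)$. Its rates are
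$$X_i(t)=2^it^{2^i-1},\qquad i=1,\dots,n,$$
and each has total supply 1. Fix $t\in(0,1]$ and write $\bar X=\max_iX_i$.

The ratio $X_{i+1}/X_i=2t^{2^i}$ is non-increasing in $i$. It lies strictly between $2/3$ and $3/2$ for at most two indices, because $(3/4)^4<1/3$. The sequence $X_i$ therefore decays geometrically on both sides of its peak, and
$$\sum_iX_i^{1/3}\le C\bar X^{1/3}$$
for an absolute constant $C$. Define
$$\Phi=\sum_iX_i^{2/3},\qquad m_i=\frac{X_i^{2/3}}{\Phi},\qquad\hat p_i=\frac{m_i}{X_i}.$$
Then $\bar X^{2/3}\le\Phi\le C\bar X^{2/3}$ and $\sum_i\sqrt{m_i}\le C$.

**Upper bound: the customers.** A flexible customer draws a uniformly random *home good* $h$ and, independently, unit exponentials $\xi_1,\dots,\xi_n$. Her utilities are $u_i=\xi_i^{-1/2}$ for $i\ne h$, and $u_h=\max(\xi_h^{-1/2},n)$.

Let $Y=\max_i\xi_i^{-1/2}/\hat p_i$. Then $Y^{-2}=\min_i\xi_i\hat p_i^2$ is exponential with rate $\sum_i\hat p_i^{-2}=\Phi^3$. The index attaining $Y$ equals $i$ with probability $m_i$, and is independent of $Y$. If $Y>n/\hat p_h$, this index is the customer's unique preferred good. Moreover,
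$$\mathsf P(Y>n/\hat p_h\mid h)=1-e^{-1/(n^2m_h)} .$$
At least half of the indices $h$ satisfy $\sqrt{m_h}\le2C/n$. So she prefers good $i$ with probability at least $c\,m_i$, where $c=\frac12\big(1-e^{-1/(4C^2)}\big)$.

Her expected utility per unit of money at prices $\hat{\mathbf p}$ is at most
$$\mathsf E[Y]+\mathsf E\Big[\frac n{\hat p_h}\Big]=\sqrt\pi\,\Phi^{3/2}+\Phi\sum_iX_i^{1/3}=O(\bar X).\tag{5}$$
Note that $\int\bar X\le n$.

Take $N$ independent flexible customers, each with budget $1/(2N)$. For each good $i$, add a loyal customer with home good $i$ and budget $1/(2n)$, who values only that good, at $n$. By Lemma 13 and the law of large numbers, we can fix a sample with three properties:

- At every $t$, a fraction at least $cm_i-1/n$ of the flexible customers prefer good $i$ at prices $\hat{\mathbf p}$.
- The average of $\int\max_i(u_{ij}/\hat p_i)\,dt$ over flexible customers is $O(n)$.
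- The customers with any given home good have total budget at most $2/n$.

By the first property, the budget assigned to good $i$ is at least $\frac12(cm_i-\frac1n)+\frac1{2n}=\frac c2\hat p_iX_i$. Lemma 12 gives $\mathbf p_t\ge\frac c2\hat{\mathbf p}$.

The second term in (5) is also the loyal customers' average utility per unit of money at $\hat{\mathbf p}$. So (1) and the second property give $\sum_jU_j=O(n)$.

Offline, divide each good among the customers whose home it is, in proportion to their budgets. By the third property, this gives $V_j\ge w_jn^2/2$. By AM–GM,
$$\frac{F(\mathbf U)}{F(\mathbf V)}\le\sum_jw_j\frac{U_j}{V_j}\le\frac2{n^2}\sum_jU_j=O(1/n).$$

**Upper bound: making the supply Gaussian.** Keep this market, and let $\Lambda_{i,t}=|\lambda+X_i(t)Z|$, with the same $Z$ for all goods. This process is in $\mathrm{GP}(k)$, because $2^{n+1}\le k$.

Equilibrium utilities are continuous and homogeneous in the supply. Dominated convergence therefore gives $\mathrm{FAIR}^{\pi^{re}}\to\mathsf E|Z|\cdot F(\mathbf U)$ as $\lambda\downarrow0$.

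The fixed division that produces $\mathbf V$ is itself an online policy, and it respects all budgets when offered at zero prices. Its expected Nash welfare tends to $\mathsf E|Z|\cdot F(\mathbf V)$. Hence $R(k)\le F(\mathbf U)/F(\mathbf V)=O(1/\ln k)$. ∎
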